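# A Tight Regret Lower Bound Against Coarse-Clock Policies in Finite-Horizon Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Options replace an episode of $H$ primitive steps with a shorter sequence of $d$ decisions. For finite-horizon semi-Markov decision processes with $S$ states and $O$ options, Drappo, Metelli and Restelli (2023) state a regret bound of order $HSd\sqrt{OK}$ over $K$ episodes, and a later analysis removes a factor $\sqrt{Sd}$. We show that this factor is necessary, even when option durations are i.i.d. and the learner only has to match policies that barely see the clock. Against policies that are stationary on each of $m$ equal blocks of the episode, the minimax regret for large $K$ is
$$\tilde\Theta\Big(H\sqrt{SOK\min\{H,\,Sdm\}}\Big).$$
For long options, the original expression is therefore the minimax rate at $m=d$, and even stationary comparators force regret linear in $S$. We also prove that a burn-in polynomial in $H$ cannot be avoided. In particular, neither published bound holds as stated for general random durations.

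## 1 Introduction

Hierarchical reinforcement learning lets an agent choose among *options* (Sutton et al., 1999), which keep control for several steps. Fewer decisions should make learning easier. Drappo et al. (2023) formalize this idea through non-stationary finite-horizon semi-Markov decision processes (FH-SMDPs). Their Theorem 6.1 states the regret bound
$$\tilde O\Big(\sqrt{SOKd^2}\,\big(\overline T+\sqrt S H\big)\Big)=\tilde O\big(HSd\sqrt{OK}\big),\tag{1}$$
where $d$ is the expected number of decisions per episode and $\overline T\le H$ is the largest root mean square duration. They expect the variance arguments of Azar et al. (2017) to tighten it. Drappo et al. (2024) follow that route and state the bound
$$\tilde O\big(H\sqrt{SOdK}+H^3S^2Od\big).\tag{2}$$

We ask how far (1) can be improved. With random durations, a policy can react to the exact stage, so it has up to $SH$ parameters. A lower bound that exploits this would leave open whether the rate in (2) is attainable against the simple high-level policies that temporal abstraction is meant for. These include maps from states to options, with $S$ parameters, and policies with one such map per option length, with $Sd$ parameters. We determine the minimax regret against these classes.

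**Contributions** (1) We prove a lower bound for every resolution at which the comparator may read the clock. For coarse comparators and long options it is linear in $S$, in contrast to the usual tabular rate $\sqrt S$. (2) We match it, up to logarithms and a lower-order term, whenever durations do not depend on the state or option. (3) We show that the lower-order term cannot be dropped.

**Outline** Section 2 fixes the setting, Section 3 explains the idea, and Section 4 defines the comparators. Section 5 gives the algorithm behind the upper bound. The results are stated in Section 6 and their proofs are sketched in Section 7. Sections 8 and 9 cover earlier work and limitations. Complete proofs are in the appendices.

## 2 Preliminaries

**Finite-Horizon SMDPs** An episode starts in a fixed state at stage $1$. In state $s\in\mathcal S$ at stage $h\in[H]$, the agent selects an option $o\in\mathcal O$. It then observes a state $s'$, a stage $h'\in\{h+1,\dots,H+1\}$ and a reward $R\in[0,h'-h]$, whose joint law depends on $(s,o,h)$. The *holding time* is $h'-h$, and the episode ends at stage $H+1$. A policy is a map $\mu:\mathcal S\times[H]\to\mathcal O$, and $V^\mu$ is its expected return.

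**Regret** A learner may use its whole history, the exact stage and internal randomness. Its expected regret against a class $\Pi$ of policies is
$$\mathit{Regret}(K,\Pi)=K\max_{\mu\in\Pi}V^\mu-\mathbb E[\text{total reward in }K\text{ episodes}].$$
This is at most the ordinary expected regret, so our lower bounds apply to that as well.

### 2.1 Notation

The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $S,O,H,K$. For distributions on a finite set, $Pf$ is the mean of $f$ under $P$, and $D(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance.

## 3 Motivation and Intuition

Suppose that options last $\tau=H/d$ steps, except that about once per episode one of them runs late. The resulting offset modulo $\tau$ persists for many decisions. We call it the *lane*. A non-stationary environment can place a separate bandit problem in each of $L$ lanes. An arm is a choice of when to act, in which state, and with which option, so each lane has $N\approx SOd$ arms. Learning all the lanes costs regret $H\sqrt{LNK}$.

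The difficulty is that the comparator must pull the best arm in most lanes without seeing the lane. It is only a table of $Sm$ cells, each holding an option. However, the environment controls which states are visited, and so which cells are read. We arrange that each arm is selected by logarithmically many cells, located differently in different lanes.

One table then has room for the best arms of $L\approx Sm$ lanes. The table is filled in after these arms have been drawn independently, so its small size does not help the learner. Since there are at most $\tau$ offsets, we obtain $LN\approx SO\min\{H,Sdm\}$.

## 4 Coarse-Clock Policies

**Definition 4.1.** For $m$ dividing $H$, split $[H]$ into $m$ consecutive blocks of equal length. The class $\Pi_m$ consists of the policies for which $\mu(s,h)$ depends only on $s$ and on the block containing $h$.

Thus $|\Pi_m|=O^{Sm}$. The class $\Pi_1$ consists of the stationary policies, and $\Pi_H$ contains every policy.

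**Assumption 4.2 (Exogenous clock).** The law of $h'$ given $(s,o,h)$ depends only on $h$, and the expected number of decisions per episode is at most $d$.

This covers the renewal model that Drappo et al. (2023) use to estimate $d$, in which holding times are i.i.d. and truncated at the end of the episode. Under the assumption, the probability $\nu_h$ of a decision at stage $h$ is the same for all policies, and $\sum_h\nu_h\le d$.

Let $\mathfrak M$ be the set of FH-SMDPs with parameters $S,O,H,d$ that satisfy Assumption 4.2. We study
$$\mathcal R_m(K)=\inf_{\text{learner}}\ \sup_{\mathfrak M}\ \mathit{Regret}(K,\Pi_m).$$

## 5 Algorithms

We first convert rewards into a binary outcome. In each episode the learner draws a uniform stage $U\in[H]$, which its policy ignores. It records the trajectory up to the option whose steps $\{h,\dots,h'-1\}$ contain $U$. It replaces that option's outcome by $\top$ with probability $R/(h'-h)$, and by $\bot$ otherwise. It then finishes the episode with the same policy and records nothing more.

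Given the record up to a decision at stage $h$, the variable $U$ is uniform on $\{h,\dots,H\}$. Records are therefore trajectories of an acyclic MDP on the $SH+2$ nodes $(s,h),\top,\bot$, which we call the *recorded model*. An option with reward $R$ contributes $\frac{h'-h}{H}\cdot\frac{R}{h'-h}$ to the probability of $\top$. Hence a policy $\mu$ ends in $\top$ with probability $V^\mu/H$.

For a model $M$ and a triple $z=(s,o,h)$, let $P^M_z$ be the law of the next recorded node. Let $\mu^*(M)$ be a best policy in $\Pi$, with ties broken in a fixed order. Let $n_k(z)$ and $\hat P_{k,z}$ be the count and empirical law before episode $k$. Put
$$Z=SOH,\qquad \beta=(SH+2)\ln(K+1)+\ln(ZK^2).$$

> **Algorithm 1: Posterior sampling with elimination**
>
> **Input:** $\Pi$, $K$, and a prior with finite support $\mathcal C\subset\mathfrak M$.
>
> For $k=1,\dots,K$:
> 1. Remove from $\mathcal C$ each $M$ with $n_k(z)D^2(\hat P_{k,z},P^M_z)>\beta$ for some visited $z$.
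> 2. Draw $M_k$ from the posterior given the records, conditioned on $\mathcal C$. If $\mathcal C$ has no posterior mass, choose $M_k$ arbitrarily.
> 3. Play $\mu^*(M_k)$ and store the record.

The guarantee will hold for every prior. Minimax duality then gives a learner that needs no prior.

## 6 Main Results

Our main result is the lower bound. Write $\lambda=\lceil\log_O(Sd)\rceil+2$.

**Theorem 6.1.** *Let $H,d,m$ be powers of two with $d\le H/2$ and $m\le H$. Let $O\ge2$ and $\min\{S,d\}\ge32\lambda$. For every $K\ge SO\min\{H,Sdm\}$,*
$$\mathcal R_m(K)\ \ge\ 10^{-6}\,\lambda^{-3/2}\,H\sqrt{SOK\min\{H,\,Sdm\}}.$$
*This holds even if the rewards are known and the holding times are i.i.d. with a known law, which is supported on $[H/d,2H/d)$ and gives probability at least $1-1/d$ to $H/d$.*

The next theorem shows that the construction is essentially the hardest possible.

**Theorem 6.2.** *There is an absolute constant $c$ such that, for every class $\Pi$ of policies and every $K$, some learner satisfies, on all of $\mathfrak M$,*
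$$\mathit{Regret}(K,\Pi)\le H\sqrt{18\,SOdK\ln|\Pi|}+c\,S^3O^2H^5\ln^2(2SOHK).$$

**Corollary 6.3.** *Under the conditions of Theorem 6.1, for $K\ge S^5O^3H^8$,*
$$\mathcal R_m(K)=\tilde\Theta\Big(H\sqrt{SOK\min\{H,\,Sdm\}}\Big).$$

*Proof.* Theorem 6.1 gives the lower bound. If $Sdm\le H$, apply Theorem 6.2 with $\ln|\Pi_m|=Sm\ln O$.

Otherwise we use Theorem 1 of Zhang et al. (2021). In a stationary episodic MDP with $X$ states, $O$ actions, horizon $H'$ and nonnegative rewards totalling at most one, their algorithm has regret at most $(\sqrt{XOK}+X^2O)\,\mathrm{polylog}(XOH'K/\delta)$ with probability $1-\delta$. Apply it to the recorded model, letting $\top$ pay one and then move to $\bot$. Take $X=SH+2$, $H'=H+1$ and $\delta=1/K$, and multiply by $H$.

In both cases the additive term is $\tilde O(H\sqrt{SOK})$ for the stated $K$. ∎

For $H\ge Sd^2$, three cases of the corollary are as follows.

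| Comparator | $m$ | Minimax rate |
|---|---|---|
| Stationary policies | $1$ | $HS\sqrt{OdK}$ |
| One map $\mathcal S\to\mathcal O$ per option length | $d$ | $HSd\sqrt{OK}$ |
| All policies | $H$ | $H\sqrt{SOHK}$ |

The second row is expression (1). The first row already exceeds the leading term of (2) by $\sqrt S$. The third row only requires using the stage as a context, so the substance of Theorem 6.1 lies in the first two.

**Remark** In the hard instances, every episode has between $d/2$ and $d$ decisions, and $\overline T\le2H/d$. A high-probability bound gives a bound in expectation on taking $\delta=1/K$. Choosing all parameters polynomial in $S$, we conclude that (2) fails even against $\Pi_1$, and that (1) fails against $\Pi_H$. The step at fault in (1) is Lemma 7.2 of Drappo et al. (2023), which counts $SOd$ triples although random durations can spread the visits over $SOH$.

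### 6.1 Burn-in under a renewal process

The leading term of Theorem 6.2 involves $H$ only as the scale of the return. No such guarantee can hold for all $K$.

**Theorem 6.4.** *Let $H,d$ be powers of two with $16\le d\le H/2$. Let $r$ be an integer with $1\le r\le\min\{(S-3)/2,\ d/4-1\}$. If $K\le\frac1{64}\min\{\sqrt{H/d},\,O^r\}$, then $\mathcal R_1(K)\ge HK/128$, even for i.i.d. holding times.*

Take $O=2$, $S=d$, $r=d/4-1$ and $H=4^rd$. The regret is then linear for $2^{r}/64=\sqrt{H/d}/64$ episodes. This rules out every bound of the form $H\cdot\mathrm{poly}(S,O,d,\log H)\,K^{1-\alpha}$ with $\alpha>0$.

### 6.2 Fixed option length

If every option lasts exactly $H/d$ steps, the SMDP is a $d$-stage MDP with rewards in $[0,H/d]$. Regret $\tilde O(H\sqrt{SOdK})$ is then attainable against all policies (Zhang et al., 2024), so the anticipated improvement of (1) is valid in this case. One irregular duration per episode, on average, raises the rate by a factor $\sqrt{\min\{H/d,Sm\}}$.

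### 6.3 Comparison with the flat and average reward settings

**Finite-horizon MDPs.** With $A$ primitive actions, the flat minimax rate is $H\sqrt{SAHK}$ (Domingues et al., 2021; Zhang et al., 2024). For $O=A$, and up to logarithms, Corollary 6.3 is smaller exactly when $H/d\gg Sm$. To give a worst-case gain, options must last more steps than the comparator has cells.

**Average reward.** Fruit and Lazaric (2017) obtain a leading term $\mathsf D S\sqrt{On}$ for diameter $\mathsf D$ and $n$ decisions. Drappo et al. (2023) compare the settings by substituting $\mathsf D=H$ and $n=Kd$. This substitution gives our minimax rate for stationary comparators.

## 7 Proofs sketch

### 7.1 Sketch proof of Theorem 6.1

Each lane offers about $d/\lambda$ attempts to enter a tree with about $S/4$ leaves. An attempt reads $\lambda-2$ options as a word. Most words are rejected, and an accepted word leads to a leaf, where one more option pulls an arm.

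Every attempt has its own random labelling of states and options. The state labels keep the cells needed by different lanes mostly disjoint. The option labels keep a fixed table from pulling an arm too early. One table therefore serves half of the lanes on average, while the learner faces independent bandits. Appendix A gives the details.

### 7.2 Sketch proof of Theorem 6.2

Let $w^\mu_M(z)$ be the probability that $z$ is recorded. Assumption 4.2 gives $w_M^\mu(s,o,h)\le\nu_h$, so
$$\sum_z\max_{\mu}w^\mu_M(z)\le SOd.\tag{3}$$
We build a doubly robust estimate of each policy's value from a single record. Inequality (3) controls the average variance of these estimates. Their bias is a product of two model errors, so its sum over episodes is only polylogarithmic in $K$. The leading term then depends on information about the best policy, of which there are at most $\ln|\Pi|$ nats. Appendix B gives the details.

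## 8 Related Works

The closest works are Drappo et al. (2023, 2024). Fruit and Lazaric (2017) prove upper and lower bounds for average reward SMDPs, with a gap of $\sqrt S$ between them. Guo et al. (2026) study Poisson decision epochs with Lipschitz dependence on time and prove a lower bound with exponent $2/3$. We allow arbitrary dependence on the stage and restrict the comparator.

Our lower bound builds on two known devices. Waiting, descending a tree and pulling an arm is the construction of Domingues et al. (2021). Placing independent bandits in different contexts appears in Agarwal et al. (2012). Lower bounds in terms of class size for contextual MDPs are given by Levy and Mansour (2023) and in the preprint arXiv:2612.39355. In those contextual results, the function class is designed with the instance and the comparator sees the context. Our class is fixed in advance and cannot distinguish the lanes within a block. The new step is storing the lanes' solutions in one table.

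Theorem 6.4 adapts the hidden combination locks of Krishnamurthy et al. (2016) and Tian et al. (2021). Jia et al. (2023) study learning against general policy classes without restrictions on the MDP.

The upper bound uses the information ratio of Russo and Van Roy (2016), minimax duality as in Bubeck et al. (2015), and the doubly robust estimator of Kallus and Uehara (2020). The left side of (3) is a cumulative form of coverability (Xie et al., 2023), and its use to control importance weights follows Amortila et al. (2024). Wagenmaker and Jamieson (2022) give related PAC bounds, whose leading term multiplies $\ln|\Pi|$ by an experimental design quantity and further horizon factors.

## 9 Conclusions

For long options with renewal durations, $HSd\sqrt{OK}$ is the minimax rate against policies with one decision rule per option length. No sharper concentration argument can remove its apparent slack.

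Several questions remain. The upper bound holds in expectation, assumes an exogenous clock, and comes without an efficient implementation. Its burn-in is much larger than the one forced by Theorem 6.4. We also leave logarithmic gaps, and we do not address learning the options themselves.

## A Detailed proof of Theorem 6.1

### A.1 Notation and Setting

Set
$$\tau=\frac Hd,\quad \ell=\lambda-2,\quad n=\Big\lfloor\frac S4\Big\rfloor,\quad W=S-3,\quad J=\Big\lfloor\frac d{4\lambda}\Big\rfloor,\quad N=JnO.$$
Let $L$ be the largest power of two not exceeding $\max\{2,\min\{\tau,Sm/(64\lambda^2)\}\}$. Then $\kappa=\tau/L$ is a positive integer.

The hypotheses give $W\ge S/2$, $n\ge S/8$, $J\ge d/(8\lambda)$ and $N\ge8\cdot24\cdot2=384$. Also $L\le\min\{\tau,Sm\}$ and $N\le SOd$. Hence
$$\frac{SO\min\{H,Sdm\}}{2^{13}\lambda^3}\le LN\le K.\tag{4}$$
Put $\varepsilon=\frac1{40}\sqrt{LN/K}\le\frac1{40}$.

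**Clock.** Independently of everything else, each option is *late* with probability $1/d$. A late option lasts $\tau+\kappa Y$ steps, with $Y$ uniform on $\{0,\dots,L-1\}$. Any other option lasts $\tau$ steps. Decisions thus occur only at the *grid stages*
$$h=1+i\tau+c\kappa,\qquad 0\le i<d,\quad 0\le c<L.$$
We call $i$ the *window* and $c$ the *lane*. An option that is not late keeps the lane and advances the window by one. A late option moves to a uniform lane and advances the window by one or two, always by one from lane $0$. There are at most $d$ decisions, so Assumption 4.2 holds.

For $c\ne0$, let $E_c$ be the event that exactly one of the first $d/2$ options is late, that it is among the first $d/4$, and that it has $Y=c$. These events are disjoint, and
$$\Pr(E_c)=\frac d4\cdot\frac1{dL}\Big(1-\frac1d\Big)^{d/2-1}\ge\frac1{8L}.\tag{5}$$
On $E_c$ there is a decision in lane $c$ in each window from $d/4$ to $d/2$.

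**States.** The states are $\mathsf{wait}$, which is initial, the absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and the elements of $\mathbb Z_W$. Identify the options with $\mathbb Z_O$.

Write $0,\dots,n-1$ as words of $\ell$ digits in base $O$, and call these words *leaves*. Let $\mathcal T$ be the set of their prefixes, including the leaves and the empty word $\emptyset$. Then
$$|\mathcal T|=\sum_{t=0}^\ell\lceil n/O^{\ell-t}\rceil\le2n+\ell+1\le W,$$
so we may fix an injection $\iota:\mathcal T\to\mathbb Z_W$.

**Parameters.** For $0\le j<J$, *attempt* $j$ consists of the windows $d/4+j\lambda+t$ with $0\le t\le\ell+1$. All of them precede window $d/2$.

Each pair $(c,j)$ has a *key* $(\sigma,a_1,\dots,a_\ell)\in\mathbb Z_W\times\mathbb Z_O^\ell$. An *arm* is a triple $(j,v,o)$ with $v$ a leaf, so there are $N$ arms. Each lane $c\ne0$ has a *special arm* $\theta_c$. All keys and special arms are drawn independently and uniformly, once, before learning starts.

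**Transitions.** Consider position $t$ of attempt $j$ in lane $c$. Use the key of $(c,j)$ and write $x(v)=\iota(v)+\sigma$.

1. If $t=0$, every non-absorbing state moves to $x(\emptyset)$.
2. If $1\le t\le\ell$ and $v\in\mathcal T$ has length $t-1$, let $v'$ be $v$ followed by the digit $o-a_t$. If $v'\in\mathcal T$, option $o$ moves $x(v)$ to $x(v')$.
3. If $t=\ell+1$ and $v$ is a leaf, option $o$ in state $x(v)$ *pulls* arm $(j,v,o)$. The next state is $\mathsf{win}$ with probability $\frac12+\varepsilon$ if this is the lane's special arm, and with probability $\frac12$ if not. Otherwise it is $\mathsf{lose}$.

In windows $i\ge d/2$, a non-absorbing state moves to $\mathsf{win}$ or $\mathsf{lose}$ with equal probability. In all remaining cases it moves to $\mathsf{wait}$.

**Rewards.** An option started in $\mathsf{win}$ earns one for each of its steps in $(3H/4,H]$. There are no other rewards. Some decision is taken in an absorbing state by window $d/2+3<3d/4$, and an episode pulls at most one arm. Under any behaviour, the expected return is therefore
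$$\frac H4\Big(\frac12+\varepsilon\Pr(\text{a special arm is pulled})\Big).\tag{6}$$

This SMDP arises from an MDP on the same states, with options that play one action and then idle until a random timeout. These are semi-Markov options in the sense of Sutton et al. (1999). Observing their intermediate steps reveals nothing more.

### A.2 One table serves many lanes

**Lemma A.1.** *There is a policy $\mu^\circ\in\Pi_m$, depending on the parameters, whose probability of pulling a special arm is at least $1/32$ on average over the parameters.*

*Proof.* A *cell* is a pair of a state and a block. Let $\theta_c=(j_c,v,o)$, and use the key of $(c,j_c)$. For $t=1,\dots,\ell+1$, lane $c$ makes a *request* for the cell formed by

- the state $x(v_1\cdots v_{t-1})$, and
- the block containing position $t$ of attempt $j_c$ in lane $c$.

It requests option $v_t+a_t$ if $t\le\ell$, and option $o$ if $t=\ell+1$. The cells of one lane are distinct because their states are. In each cell, let $\mu^\circ$ grant the request of the smallest requesting lane, and play option $0$ if there is none.

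Call lane $c$ *served* if $\mu^\circ$ pulls $\theta_c$ on the event $E_c$. This can fail in only two ways.

*(a) Another lane requests one of its cells.* This is impossible if $L=2$. Otherwise $L\le Sm/(64\lambda^2)$. Condition on the parameters of lane $c$ and fix one of its requests.

The block of this request contains at most $dL/m$ other grid stages. Indeed, it contains exactly $dL/m$ grid stages if $\kappa\le H/m$, and only one otherwise. A grid stage of another lane produces a request with probability at most $1/J$, and the state of that request is uniform on $\mathbb Z_W$. By a union bound, (a) has probability at most
$$\lambda\cdot\frac{dL}{m}\cdot\frac1{JW}\le\frac{16\lambda^2L}{Sm}\le\frac14.$$

*(b) The policy reaches a leaf in an attempt $j<j_c$.* Condition on all special arms and on the keys of all pairs $(c',j_{c'})$. This fixes $\mu^\circ$ and leaves the key of $(c,j)$ uniform. Given its shift $\sigma$, reaching a specified leaf determines all of $a_1,\dots,a_\ell$, so it has probability at most $O^{-\ell}\le1/(Sd)$. Thus (b) has probability at most $Jn/(Sd)\le1/4$.

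Each lane $c\ne0$ is therefore served with probability at least $1/2$. The clock is independent of the parameters, so (5) bounds the required average below by $(L-1)/(16L)\ge1/32$. ∎

### A.3 The learner finds few special arms

**Lemma A.2.** *On average over the parameters, any learner pulls special arms at most $K/64$ times in expectation.*

*Proof.* Draw $d$ holding times for each episode in advance. Fix $c\ne0$, and let $K_c$ count the episodes with a decision in lane $c$. Each holding time is late and leads to lane $c$ with probability $1/(dL)$. So $K_c$ is binomial with success probability at most $1/L$. Since $K\ge L$,
$$\mathbb EK_c\le K/L,\qquad \mathbb EK_c^2\le2K^2/L^2.$$

Condition on the holding times, the keys, the special arms of the other lanes and the learner's random seed. This fixes $K_c$ and leaves $\theta_c$ uniform. Let $P_\theta$ be the law of the interaction when $\theta_c=\theta$, and let $P_0$ be its law when lane $c$ has no special arm. Let $X_\theta$ count the pulls of arm $\theta$ in lane $c$, so that $\sum_\theta X_\theta\le K_c$.

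The chain rule gives
$$\mathrm{KL}(P_0\|P_\theta)=-\tfrac12\ln(1-4\varepsilon^2)\,P_0X_\theta\le3\varepsilon^2P_0X_\theta.$$
By Lemma D.1(b) and (c),
$$P_\theta X_\theta\le(2+6\varepsilon^2K_c)\,P_0X_\theta.$$
The average of the right side over $\theta$ is at most $(2K_c+6\varepsilon^2K_c^2)/N$. Removing the conditioning and summing over lanes gives at most
$$\frac{2K}N+\frac{12\varepsilon^2K^2}{LN}\le\frac K{192}+\frac{12K}{1600}\le\frac K{64}.\qquad∎$$

### A.4 Completing the proof

By (6) and the two lemmas, the regret of any learner against $\Pi_m$, averaged over the parameters, is at least
$$\frac{H\varepsilon}4\Big(\frac K{32}-\frac K{64}\Big)=\frac{H\sqrt{LNK}}{10240}.$$
Some choice of parameters gives at least this much. The theorem follows from (4), since $10240\cdot2^{13/2}<10^6$. ∎

## B Detailed proof of Theorem 6.2

### B.1 Notation and Setting

We work in the recorded model. A record $\xi$ is a sequence of at most $H$ pairs $(z,y)$, each a triple and its next node. It contains at most one triple of each stage. Let $\mathbb P^\mu_M$ be its law.

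Let $v^\mu_M(y)\in[0,1]$ be the probability of ending in $\top$ from node $y$. Write $v^\mu_M=V^\mu_M/H$ for its value at the initial node. For a distribution $q$ on $\Pi$, a superscript $q$ denotes the average over $\mu\sim q$.

### B.2 One episode

**Lemma B.1.** *Let $M$ have a finitely supported law on $\mathfrak M$. Suppose that $D(P^{M'}_z,P^{M''}_z)\le b(z)$ for all $z$ and all $M',M''$ in the support, where $b>0$. Let $\mu^*=\mu^*(M)$ have law $q$. Draw $\mu'\sim q$ independently of $M$, and then draw $\xi\sim\mathbb P^{\mu'}_M$. With $I$ denoting mutual information,*
$$\mathbb E\big[v^{\mu^*}_M-v^{\mu'}_M\big]\le\sqrt{18\,SOd\;I(\mu^*;\xi)}+16ZH\;\mathbb E\sum_{z\in\xi}b(z)^2.$$

*Proof.* Choose a model $\bar M$ in the support that minimizes $\sum_zw^q_{\bar M}(z)b(z)^2$, and mark its quantities with a bar. Put
$$u_\mu=\sum_z\bar w^\mu(z)b(z)^2,\qquad u=\sum_\mu q(\mu)u_\mu,\qquad \eta_\mu=Hu_\mu,\qquad\eta=Hu.$$
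Then $0<u\le\mathbb E\sum_{z\in\xi}b(z)^2$. In Steps 1–3, $M$ is any fixed model in the support.

*Step 1: occupancies.* Let $M_h$ use $\bar P_z$ at stages before $h$ and $P^M_z$ from stage $h$ on. Thus $M_1=M$ and $M_{H+1}=\bar M$. Consecutive models differ at one stage only, so
$$D^2(\mathbb P^\mu_{M_h},\mathbb P^\mu_{M_{h+1}})=\sum_{z\text{ at stage }h}\bar w^\mu(z)D^2(P^M_z,\bar P_z).$$
The triangle and Cauchy–Schwarz inequalities give $D^2(\mathbb P^\mu_M,\bar{\mathbb P}^\mu)\le\eta_\mu$. Convexity gives $D^2(\mathbb P^q_M,\bar{\mathbb P}^q)\le\eta$. Lemma D.1(b), applied to the indicator of visiting $z$, shows that at every $z$,
$$|w^\mu_M-\bar w^\mu|\le2\sqrt{\eta_\mu\bar w^\mu}+\eta_\mu,\qquad|w^q_M-\bar w^q|\le2\sqrt{\eta\bar w^q}+\eta,\qquad w^q_M\le2(\bar w^q+\eta).\tag{7}$$

*Step 2: the estimator and its second moment.* Define
$$g^\mu(z,y)=\bar v^\mu(y)-\bar P_z\bar v^\mu,\qquad \rho^\mu(z)=\frac{\bar w^\mu(z)}{\bar w^q(z)+\eta}\,\mathbf 1\{b(z)^2\le1/H\},$$
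$$F^\mu(\xi)=\sum_{(z,y)\in\xi}\rho^\mu(z)g^\mu(z,y).$$
The function $F^\mu$ does not depend on $M$. Under $P^M_z$, the variable $g^\mu(z,\cdot)$ has variance at most $1/4$. Its mean $\delta^\mu_M(z)=(P^M_z-\bar P_z)\bar v^\mu$ satisfies $|\delta^\mu_M(z)|\le\min\{1,b(z)\}$ by Lemma D.1(a).

Split $F^\mu=\sum_\xi\rho^\mu(g^\mu-\delta^\mu_M)+\sum_\xi\rho^\mu\delta^\mu_M$. Under $\mathbb P^q_M$, the first sum consists of martingale differences, so its second moment is at most $\frac14\sum_zw^q_M(\rho^\mu)^2$. The second sum has at most $H$ nonzero terms, each with $(\delta^\mu_M)^2\le1/H$. By Cauchy–Schwarz, its square is at most $\sum_\xi(\rho^\mu)^2$.

Minkowski's inequality and (7) now give
$$\mathbb P^q_M(F^\mu)^2\le\frac94\sum_zw^q_M(z)\rho^\mu(z)^2\le\frac92\gamma_\mu,\qquad\gamma_\mu:=\sum_z\frac{\bar w^\mu(z)^2}{\bar w^q(z)+\eta}.\tag{8}$$
By (3),
$$\sum_\mu q(\mu)\gamma_\mu\le\sum_z\max_\mu\bar w^\mu(z)\le SOd.\tag{9}$$

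*Step 3: bias.* Telescoping $\bar v^\mu$ along a record of $\mu$ gives the performance difference identity $v^\mu_M-\bar v^\mu=\sum_zw^\mu_M\delta^\mu_M$. Also $\mathbb P^q_MF^\mu=\sum_zw^q_M\rho^\mu\delta^\mu_M$. Therefore
$$|v^\mu_M-\bar v^\mu-\mathbb P^q_MF^\mu|\le\sum_z|w^\mu_M-\bar w^\mu|\,|\delta^\mu_M|+\sum_z|\bar w^\mu-\rho^\mu w^q_M|\,|\delta^\mu_M|.$$
We bound the terms using (7) and $2xy\le x^2+y^2$.

- A term of the first sum is at most $2\eta_\mu+\bar w^\mu b^2$.
- If $b^2>1/H$, a term of the second sum is at most $\bar w^\mu\le H\bar w^\mu b^2$.
- If $b^2\le1/H$, that term equals $\rho^\mu|\bar w^q+\eta-w^q_M|\,|\delta^\mu_M|$, which is at most $\rho^\mu(3\eta+\bar w^qb^2)$.

For every $M$ in the support, the bias is thus at most
$$B_\mu:=2Z\eta_\mu+u_\mu+\eta_\mu+\sum_z\rho^\mu(z)\big(3\eta+\bar w^q(z)b(z)^2\big).$$
Since $\sum_\mu q(\mu)\rho^\mu(z)\le1$,
$$\sum_\mu q(\mu)B_\mu\le5Z\eta+\eta+2u\le8ZHu.\tag{10}$$

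*Step 4: information.* Let $Q$ be the law of $\xi$, and let $Q_\mu$ be its law given $\mu^*=\mu$. Both are mixtures of the laws $\mathbb P^q_M$, so (8) holds for both. Using Step 3, and then Lemma D.1(a) with (8) and (10),
$$\begin{aligned}\mathbb E\big[v^{\mu^*}_M-v^{\mu'}_M\big]&=\sum_\mu q(\mu)\big(\mathbb E[v^\mu_M\mid\mu^*=\mu]-\mathbb E[v^\mu_M]\big)\\&\le\sum_\mu q(\mu)\big(Q_\mu F^\mu-QF^\mu+2B_\mu\big)\\&\le\sum_\mu q(\mu)\sqrt{18\gamma_\mu}\,D(Q_\mu,Q)+16ZHu.\end{aligned}$$
Finally, $\sum_\mu q(\mu)D^2(Q_\mu,Q)\le I(\mu^*;\xi)$ by Lemma D.1(c). Cauchy–Schwarz and (9) complete the proof. ∎

### B.3 Confidence sets

Draw $M$ from the prior, and let $G_k$ be the event that it survives step 1 of episode $k$. For $n$ i.i.d. samples from a law $P$ on $X$ points,
$$\Pr\big(\mathrm{KL}(\hat P\|P)>x\big)\le(n+1)^Xe^{-nx}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Draw the outcomes of each triple in advance. Apply this inequality with $X=SH+2$ and $x=\beta/n$, and take a union bound over $z$ and $n\le K$. With Lemma D.1(c), this gives $\Pr(G_K)\ge1-1/K$.

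By the triangle inequality, any two models surviving in episode $k$ have their laws at $z$ within Hellinger distance $b_k(z)$, where
$$b_k(z)^2=\min\{2,\,4\beta/n_k(z)\},$$
read as $2$ when $n_k(z)=0$. A triple occurs at most once per record, so the records $\xi_1,\dots,\xi_K$ satisfy
$$\sum_k\sum_{z\in\xi_k}b_k(z)^2\le Z\big(2+4\beta\ln(eK)\big).\tag{11}$$

### B.4 Completing the proof

Let $\mathcal G_k$ be generated by the policies and records before episode $k$ and by the indicators of $G_1,\dots,G_k$. On $G_k$, the law of $M$ given $\mathcal G_k$ is exactly the law sampled in step 2. Lemma B.1 therefore applies conditionally, with $b=b_k$.

Let $I_k$ be the mutual information between $\mu^*(M)$ and $\xi_k$ under the conditional law given $\mathcal G_k$. Since $\xi_k$ is $\mathcal G_{k+1}$-measurable, the conditional entropies telescope and $\sum_k\mathbb EI_k\le\ln|\Pi|$.

Episodes in which $G_k$ fails contribute at most one to the expected regret in the recorded model. By Cauchy–Schwarz and (11), the prior average of the regret of Algorithm 1 in the SMDP is at most
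$$H\sqrt{18\,SOdK\ln|\Pi|}+16Z^2H^2\big(2+4\beta\ln(eK)\big)+H.$$
Substituting $Z$ and $\beta$ gives the expression in the theorem.

It remains to remove the prior. There are finitely many deterministic rules that choose a policy in $\Pi$ from the past records, and Algorithm 1 is a mixture of them. Expected regret is bilinear in the mixture and the prior. The mixtures form a compact simplex, and the finitely supported priors form a convex set. Sion's minimax theorem therefore allows us to exchange the minimum over mixtures with the supremum over priors. So one mixture satisfies the bound for every $M\in\mathfrak M$. ∎

## C Proof of Theorem 6.4

Use the clock and rewards of Appendix A, now with $L=\tau$ and $\kappa=1$. The states are $\mathsf{wait}$, the absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and the pairs $(t,b)\in[r]\times\{0,1\}$. Any further states are unreachable. Draw a password $a\in\mathcal O^r$ and bits $g_{c,t}$ independently and uniformly.

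Decisions before window $d/4$ leave the state at $\mathsf{wait}$. The following moves occur provided that the holding time equals $\tau$.

1. In window $d/4$ and lane $c\ne0$, the state $\mathsf{wait}$ moves to $(1,g_{c,1})$. We say that the episode *enters* lane $c$.
2. In window $d/4+t$ and lane $c$, call option $o$ in state $(t,b)$ *correct* if $b=g_{c,t}$ and $o=a_t$. For $t<r$, the next state is $(t+1,g_{c,t+1})$ if the option is correct, and $(t+1,1-g_{c,t+1})$ if not.
3. For $t=r$, a correct option leads to $\mathsf{win}$.

In every other case from window $d/4$ on, a non-absorbing state moves to $\mathsf{lose}$. The holding times remain i.i.d.

The stationary policy that plays $a_t$ in both states $(t,b)$ wins on each event $E_c$ with $c\ne0$. By (5), it wins with probability at least $1/16$.

Now fix a learner. Consider a dummy environment with the same rules, except that every displayed bit is a fresh fair coin and move 3 always leads to $\mathsf{lose}$. The learner's interaction with it is independent of $a$.

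In the real environment, suppose that an episode enters a lane for the first time. Each $g_{c,t}$ is then independent of $a$ and of everything preceding its use, so each displayed bit is also a fresh fair coin. After one incorrect option no later option is correct, so a win requires the whole password. The two interactions can therefore be coupled until a lane is entered twice or the whole password is played.

An episode enters a given lane with probability at most $1/\tau$, so the first event has probability at most $K^2/\tau$. In the dummy environment, the second has probability at most $K/O^r$. The learner thus wins at least once with probability at most $1/32$, and its expected number of wins is at most $K/32$. Its average regret is at least
$$\frac H4\Big(\frac K{16}-\frac K{32}\Big)=\frac{HK}{128}.\qquad∎$$

## D Useful Lemmas

The following facts are standard.

**Lemma D.1.** *Let $P,Q$ be distributions on a finite set, and let $D=D(P,Q)$.*

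*(a) For every $f$, $|Pf-Qf|\le D\sqrt{2Pf^2+2Qf^2}$. If $0\le f\le1$, then $|Pf-Qf|\le D$.*

*(b) If $0\le f\le B$, then $|\sqrt{Pf}-\sqrt{Qf}|\le\sqrt B\,D$. In particular, $Pf\le2Qf+2BD^2$.*

*(c) $D^2$ is jointly convex, and $D^2\le\min\{2,\mathrm{KL}(P\|Q)\}$.*

*Proof.* (a) Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and use Cauchy–Schwarz. For the second claim, apply the first to $f-\frac12$.

(b) Apply the reverse triangle inequality to the vectors with entries $\sqrt{f(x)P(x)}$ and $\sqrt{f(x)Q(x)}$.

(c) We have $D^2=2-2\sum_x\sqrt{P(x)Q(x)}$, and the geometric mean is concave and nonnegative. The last bound follows from $\ln t\le t-1$ at $t=\sqrt{Q(x)/P(x)}$. ∎
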